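# On Order Barriers for Positive Diffusion Estimates in Stochastic SINDy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic SINDy fits the diffusion matrix of an SDE to local estimates formed from consecutive samples. The trapezoidal estimate of Wanner and Mezić is both second order and positive semidefinite. We ask whether a positive estimate can do better. In dimension $d\ge2$, a positive estimate that depends smoothly on the data has order at most two, however many samples it uses, and the trapezoidal estimate has the smallest possible error constant, $1/12$, in noise-free directions. Without smoothness, a positive estimate of order greater than two exists if and only if it may use at least $d$ increments. With $k\ge C_pd$ increments, we construct positive estimates of any order $p$ that need no knowledge of the drift. Their asymptotic variance is within a factor $1+O(1/k)$ of that of the first order estimate.

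## 1. Introduction

Many systems are modeled by stochastic differential equations whose coefficients must be learned from a time series. The SINDy algorithm [3] learns a vector field by sparse regression on a dictionary. Its stochastic version [2] applies the same regression to local estimates of the drift and the diffusion matrix. These estimates carry a bias that depends on the sampling period $h$ and does not average out along the trajectory.

The Kramers–Moyal estimate of the diffusion has bias $O(h)$, which can be reduced by subtracting the drift [13]. Stanton [16] obtained every order with forward differences, but Fan and Zhang [6] showed that the variance then grows almost exponentially with the order. Other corrections of arbitrary order appear in [7, 15]. Wanner and Mezić [19] brought higher order estimates into SINDy. They gave a general multistep method for the drift and two second order methods for the diffusion. The more accurate one in their experiments squares the residual of the trapezoidal rule. Trapezoidal drift subtraction is also used in [14].

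Because it is a square, the trapezoidal estimate is positive semidefinite, as a diffusion matrix must be. Forward differences of order two or more lack this property, and higher order covariance expansions can lose it too [11]. This raises a question: *can a positive semidefinite estimate be more accurate than the trapezoidal one?*

We answer this for $d\ge2$. The order of a positive estimate is at most two, even when the drift is known exactly, under any one of the following conditions:

- It is smooth in the data. The trapezoidal error constant is then optimal (Theorem 4.1).
- It uses fewer than $d$ increments (Theorem 4.2).
- Its error bound is uniform as the diffusion degenerates (Theorem 4.3).

If all three are dropped, the barrier disappears. Order $k+1$ is attainable with any $k\ge d$ increments (Theorem 5.2). With $k\ge C_pd$, order $p$ is attainable without the drift and with almost no increase in variance (Theorems 5.4 and 5.5).

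The model for Theorem 4.1 is Dahlquist's theorem [4]: an A-stable multistep method has order at most two, and the trapezoidal rule has the smallest error constant. Positivity is also known to restrict time stepping schemes [1] and unbiased estimators of variance components [9]. Nonlinear modifications restore positivity to higher order estimates of densities [17] and spectra [12]. We know of no earlier order barrier for diffusion estimates, and of no earlier positive estimate of the diffusion matrix shown to have order greater than two.

Sections 2 and 3 give the definitions and expansions. Section 4 proves the barriers, Section 5 constructs the higher order methods, and Section 6 compares estimates on an exactly solvable example.

## 2. Diffusion Estimates for Stochastic SINDy

### 2.1. Overview

Consider the Itô equation
$$dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_t\in\mathbb R^d,\qquad \Sigma=\tfrac12\sigma\sigma^T .$$
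We always assume that $\mu$ and $\sigma$ are smooth, that their derivatives of every positive order are bounded, and that $\sigma$ is bounded. The SDE is *elliptic* if $\Sigma\succeq cI$ for some $c>0$. Superscripts denote coordinates, and $\operatorname{sym}A=(A+A^T)/2$. The class $C^\infty_{pol}$ consists of smooth functions whose derivatives of all orders grow at most polynomially.

Let $t_l=lh$, and put
$$\Delta_l=X_{t_l}-X_{t_{l-1}},\qquad \mu_l=\mu(X_{t_l}),\qquad r_l=\Delta_l-\tfrac h2(\mu_{l-1}+\mu_l).$$

A *$k$-step estimate* consists of constants $c_0,\dots,c_k$ with sum one and a symmetric matrix $G=G^\mu_h(X_{t_0},\dots,X_{t_k})$. The map $G_h^\mu$ is Borel. It may depend in any way on $h$ and on the function $\mu$, but not on $\Sigma$. Its error is
$$e=G-\sum_{l=0}^kc_l\,\Sigma(X_{t_l}).$$
The estimate has *order* $p>0$ if, for every elliptic SDE and every initial point $x$, the error is integrable for small $h$ and $\mathbb E_xe=O(h^p)$. The constant may depend on the SDE and on $x$.

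This is the form used in [19]. If $\Theta_l$ holds the dictionary values shifted by $l$ steps and $\mathbf G^{i,j}$ holds the samples of $G^{i,j}$, the coefficients of $\Sigma^{i,j}$ are found from
$$\Theta_0^*\Big(\sum_lc_l\Theta_l\Big)\beta^{i,j}=\Theta_0^*\mathbf G^{i,j}.$$
Methods that fit a model of the finite-time covariance to the whole trajectory, such as [7], are not of this form.

### 2.2. Positive Estimates

We call an estimate

- *positive* if $G\succeq0$ for all data;
- *smooth* if, for each $\mu$, the map $hG_h^\mu$ extends to a function in $C^\infty_{pol}([0,h_0]\times(\mathbb R^d)^{k+1})$ for some $h_0>0$;
- *explicit* if $c_0=1$ and the other $c_l$ vanish;
- *drift-free* if $G_h^\mu$ does not depend on $\mu$.

The trapezoidal estimate is $G=r_1r_1^T/(2h)$ with $c_0=c_1=1/2$. It is smooth and positive. So is any finite sum of outer products of $C^\infty_{pol}$ residuals divided by $h$, such as those of multistep or Runge–Kutta methods.

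Averaging a positive estimate over a bin, or with a nonnegative kernel, always gives a valid diffusion matrix. Regression on a general dictionary need not preserve positivity.

## 3. Review of SDE Expansions

Let $L=\mu\cdot\nabla+\operatorname{tr}(\Sigma\nabla^2)$ and $P_tf(x)=\mathbb E_xf(X_t)$. We use two standard facts [8]. Solutions have moments of all orders on bounded time intervals. For $f\in C^\infty_{pol}$, the function $P_tf(x)$ lies in $C^\infty_{pol}([0,1]\times\mathbb R^d)$, and $\partial_tP_tf=P_tLf$. All bounds in this section are uniform for $x$ in compact sets.

### 3.1. Weak Expansions

For a constant matrix $M\succeq0$, let $\mathbb E^M_x$ refer to the SDE with diffusion $\Sigma+M$. It is obtained by adding the independent noise $\sqrt{2M}\,dW'$.

**Lemma 3.1.** *For a smooth estimate of order two, any SDE (elliptic or not) and any $x$, there is a matrix-valued polynomial $B(M)$ such that*
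$$\mathbb E^M_xe=B(M)h^2+O(h^3),$$
*uniformly for bounded $M\succeq0$.*

*Proof.* Write $he=f(h,X_{t_0},\dots,X_{t_k})$. Condition on the path up to $t_{k-1}$ and apply Dynkin's formula four times in the last variable. Up to $O(h^4)$ in expectation, this replaces $f$ by $\sum_{j\le3}h^jL^jf/j!$ with its last two arguments set equal. Each term is a polynomial in $M$ with coefficients in $C^\infty_{pol}$.

Repeat this for the other variables, and then expand in $h$. We obtain $h\,\mathbb E_x^Me=\sum_{j\le3}F_j(M)h^j+O(h^4)$ with polynomials $F_j$. Order two makes $F_0,F_1,F_2$ vanish for $M\succ0$, and hence identically. Take $B=F_3$. ∎

We also need second moments at two times. For $s\le t$ define
$$K(s,t)=\partial_s\,\mathbb E_x[X_s\mu(X_t)^T].$$
The expectation equals $P_s[y\mapsto y\,(P_{t-s}\mu)(y)^T](x)$, so $K$ is smooth on the closed triangle $0\le s\le t\le1$. Set
$$K_h(s,t)=K(hs,ht),\qquad \bar\Sigma_h(t)=\mathbb E_x\Sigma(X_{ht}),$$
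$$I_l=[l-1,l],\qquad \mathcal R_{ml}=\{(s,t)\in I_m\times I_l:s\le t\}.$$
For $a\le b\le t$ we have $\mathbb E_x[(X_b-X_a)\mu(X_t)^T]=\int_a^bK(s,t)\,ds$. Together with Itô's formula, this gives
$$
\begin{aligned}
\mathbb E_x[\Delta_m\mu_l^T]&=h\int_{I_m}K_h(s,l)\,ds &&(m\le l),\\
\mathbb E_x[\Delta_m\Delta_l^T]&=h^2\iint_{\mathcal R_{ml}}K_h &&(m<l),\\
\mathbb E_x[\Delta_l\Delta_l^T]&=2h\int_{I_l}\bar\Sigma_h+2h^2\operatorname{sym}\iint_{\mathcal R_{ll}}K_h .
\end{aligned}\tag{3.1}
$$
For fixed $k$ and $n$, Taylor's theorem shows that on $0\le s\le t\le k$, both $K_h$ and $\bar\Sigma_h$ are within $O(h^n)$ of polynomials of degree less than $n$.

### 3.2. Strong Expansion

Let $\bar t_l=t_l-h/2$. Integration by parts gives
$$\int_{t_{l-1}}^{t_l}\mu(X_s)\,ds-\tfrac h2(\mu_{l-1}+\mu_l)=\int_{t_{l-1}}^{t_l}(\bar t_l-s)\,d\mu(X_s).$$
Therefore
$$r_l=\int_{t_{l-1}}^{t_l}\big(I+(\bar t_l-s)D\mu(X_s)\big)\sigma(X_s)\,dW_s+\int_{t_{l-1}}^{t_l}(\bar t_l-s)L\mu(X_s)\,ds.\tag{3.2}$$
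The weight $\bar t_l-s$ has integral zero, and its square has integral $h^3/12$. In particular, the last term is $O(h^{5/2})$ in every $L^q$. The Itô isometry then gives $\mathbb E_xr_1r_1^T=2h\int_0^1\bar\Sigma_h+O(h^3)$. This recovers the result of [19] that the trapezoidal estimate has order two.

### 3.3. Density Expansion

For estimates that are not smooth, we expand the law of the $d\times k$ matrix
$$Z=h^{-1/2}[\Delta_1\ \cdots\ \Delta_k].$$
Let $\phi$ be the density of a matrix with independent $\mathcal N(0,2\Sigma(x))$ columns.

**Lemma 3.2.** *For an elliptic SDE, $Z$ has a smooth density $q_h$. Each moment of $Z$, and the $L^1$ norm of each derivative of $q_h$, is bounded for $h\le1$. There are polynomials $\pi_j$ of degree at most $3j$, with $\pi_0=1$, such that for all $m,n$,*
$$\int(1+\|z\|)^m\Big|q_h(z)-\phi(z)\sum_{j<n}h^{j/2}\pi_j(z)\Big|\,dz=O(h^{n/2}).$$

This is a form of Watanabe's expansion [20]. Since we need the degree bound, it is derived in Appendix A.

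## 4. Numerical Analysis of Positive Estimates

### 4.1. Smooth Estimates

Suppose a direction $v$ receives no noise, as with the position of a randomly forced oscillator. Noise still reaches that direction through the drift between samples. A smooth positive estimate must report part of it as diffusion.

**Theorem 4.1.** *Consider a smooth positive $k$-step estimate of order two. Take any SDE with a unit vector $v$ such that $\Sigma(y)v=0$ for all $y$. Then, with $J=D\mu(x)$,*
$$\lim_{h\to0}h^{-2}\,v^T(\mathbb E_xe)\,v\ \ge\ \tfrac1{12}\,v^TJ\,\Sigma(x)J^Tv.\tag{4.1}$$
*The trapezoidal estimate attains equality for every such SDE and every $x$. If $d\ge2$, no smooth positive estimate has order greater than two.*

The proof adds a small diffusion in the direction $v$, and then continues the resulting identity to negative values of that diffusion.

*Proof.* Let $\Pi=I-vv^T$. Fix $\delta,\tau>0$ and take $M=\delta\Pi+\tau h^2vv^T$. By Lemma 3.1,
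$$\mathbb E^M_x[h\,v^TGv]=h^3\big(\tau+v^TB(\delta\Pi)v\big)+O(h^4).\tag{4.2}$$

Put $\epsilon=\sqrt h$ and write $r_l=\epsilon^3u_lv+\epsilon z_l$ with $z_l\perp v$. Apply (3.2) to the perturbed SDE. Since $v^T\sigma=0$, we have, up to $o(1)$ in every $L^q$,
$$
\begin{aligned}
z_l&=\epsilon^{-1}\int_{t_{l-1}}^{t_l}\big(\sigma(x)\,dW+\sqrt{2\delta}\,\Pi\,dW'\big),\\
u_l&=\epsilon^{-1}\sqrt{2\tau}\int_{t_{l-1}}^{t_l}v^TdW'+\epsilon^{-3}\int_{t_{l-1}}^{t_l}(\bar t_l-s)\,v^TJ\big(\sigma(x)\,dW+\sqrt{2\delta}\,\Pi\,dW'\big).
\end{aligned}
$$
The three integrals are jointly Gaussian and uncorrelated. Thus $(u,z)$ converges in law, with all moments, to $(\sqrt{2(\tau+\kappa_\delta)}\,g,\ \zeta)$, where
$$\kappa_\delta=\tfrac1{12}v^TJ(\Sigma(x)+\delta\Pi)J^Tv.$$
Here $g$ is standard normal in $\mathbb R^k$. The vector $\zeta$ is an independent nondegenerate Gaussian in $(v^\perp)^k$ whose law does not depend on $\tau$.

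For small $h$, the map $y\mapsto y-\frac h2\mu(y)$ has an inverse that is $C^\infty_{pol}$ jointly in $(h,y)$. With $X_0=x$ fixed, we can therefore write $h\,v^TGv=f(h,r_1,\dots,r_k)$. The function $f\in C^\infty_{pol}$ is nonnegative and does not depend on $\delta$ or $\tau$. Taylor's theorem gives polynomials $f_j$ with
$$0\le f\big(\epsilon^2,(\epsilon^3u_lv+\epsilon z_l)_l\big)=\sum_{j=0}^6\epsilon^jf_j(u,z)+O\big(\epsilon^7(1+|u|+|z|)^C\big).$$
The first $f_j$ that is not identically zero is nonnegative, so it has positive mean under the limiting Gaussian law. By (4.2), it cannot have $j<6$. Hence $f_0=\dots=f_5=0$ and $f_6\ge0$. Passing to the limit in (4.2), with $s=\tau+\kappa_\delta$, gives
$$\mathbb E f_6(\sqrt{2s}\,g,\zeta)=s-\kappa_\delta+v^TB(\delta\Pi)v\qquad\text{for all }s>\kappa_\delta.$$

Odd moments of $g$ vanish, so the left side is a polynomial in $s$. The identity therefore holds at $s=0$, where the left side is nonnegative. This gives $v^TB(\delta\Pi)v\ge\kappa_\delta$, and letting $\delta\to0$ proves (4.1).

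For the trapezoidal estimate, $h^{-2}v^TGv=u_1^2/2$. With $\delta=\tau=0$, its mean tends to $\kappa_0$, which is equality in (4.1).

Finally, for $d\ge2$ take
$$\mu(x)=(x^2,0,\dots,0)^T\tag{4.3}$$
and $\Sigma=\operatorname{diag}(0,1,\dots,1)$. Then $B^{1,1}(0)\ge1/12$. By continuity, $B(M)\neq0$ for small $M\succ0$, so the order on elliptic equations cannot exceed two. ∎

### 4.2. Short Windows

We now allow arbitrary measurable estimates. With fewer than $d$ increments, the barrier persists. It already holds for each linear drift whose matrix is not scalar, including the stable ones.

**Theorem 4.2.** *Let $k<d$ and $\mu(x)=Ax$, where $A$ is not a multiple of $I$. Fix $x$ and $p>2$. No positive $k$-step estimate satisfies $\mathbb E_xe=O(h^p)$ for every constant $\Sigma\succ0$.*

*Proof.* Suppose one does. The vectors
$$\xi_l=(2h)^{-1/2}e^{-hA/2}\big(X_{t_l}-e^{hA}X_{t_{l-1}}\big)$$
are independent centered Gaussians with covariance
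$$\mathcal T_h\Sigma=\int_{-1/2}^{1/2}e^{shA}\Sigma e^{shA^T}ds.$$
For small $h$ the linear map $\mathcal T_h$ is invertible, and
$$\mathcal T_h^{-1}S=S-\tfrac{h^2}{24}\big(A^2S+2ASA^T+S(A^T)^2\big)+O(h^4\|S\|).\tag{4.4}$$

The $\xi_l$ determine the data, so $G=g_h(\xi)$ for some $g_h\succeq0$ that does not depend on $\Sigma$. Put
$$S=\sum_l\xi_l\xi_l^T,\qquad D_h=g_h-\tfrac1k\mathcal T_h^{-1}S,\qquad \Lambda_h(\Gamma)=\int D_h(\xi)\,e^{-\operatorname{tr}(\Gamma S)/2}\,d\xi.$$
Since $\mathcal T_h^{-1}S/k$ has mean $\Sigma$,
$$\mathbb E_xe=(2\pi)^{-dk/2}(\det\Gamma)^{k/2}\Lambda_h(\Gamma)\qquad\text{at }\Gamma=(\mathcal T_h\Sigma)^{-1}.$$

We first show that the error bound can be differentiated. The hypothesis at $\Sigma=8I$ bounds $\int\operatorname{tr}g_h\,e^{-|\xi|^2/14}d\xi$ uniformly for small $h$. Positivity gives $\|g_h\|\le\operatorname{tr}g_h$. Hence each derivative of $\Lambda_h$ is bounded on $\{\Gamma\succ I/4\}$, uniformly for $h\le h_0$.

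For $h_0$ small, it follows that the sets
$$\{\Sigma:\ I\prec\Sigma\prec2I,\ \ \|\mathbb E_xe\|\le nh^p\text{ for all }h\le h_0/n\},\qquad n\ge1,$$
are relatively closed in $\{I\prec\Sigma\prec2I\}$. They cover this set, so by Baire's theorem one of them contains a ball. Since $\mathcal T_h$ tends to the identity, $\Lambda_h=O(h^p)$ uniformly on a fixed ball around some $\Gamma_0\succ I/2$. On that ball we have the interpolation inequality
$$\|\Lambda_h\|_{C^k}\le C_n\|\Lambda_h\|_{C^0}^{1-k/n}\|\Lambda_h\|_{C^n}^{k/n}.$$
Taking $n$ large shows that the $k$th derivatives of $\Lambda_h$ at $\Gamma_0$ are $o(h^2)$. Thus, for every homogeneous polynomial $P$ of degree $k$,
$$\int P(S)\,D_h\,e^{-\operatorname{tr}(\Gamma_0S)/2}d\xi=o(h^2).\tag{4.5}$$

Now let $s_1,\dots,s_k$ be the $k$ largest eigenvalues of $S$. The others are zero. Consider the Newton transformation
$$H=\prod_{i=1}^k(s_iI-S).$$
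The elementary symmetric functions of the $s_i$ are, up to sign, coefficients of the characteristic polynomial of $S$. So the entries of $H$ are homogeneous polynomials of degree $k$ in $S$. Moreover, $H$ is $s_1\cdots s_k$ times the orthogonal projection onto $\ker S$. Therefore $\operatorname{tr}(Hg_h)\ge0$ and $HS=SH=0$, and (4.4) gives
$$\operatorname{tr}(HD_h)\ge\frac{h^2}{12k}\operatorname{tr}(HASA^T)-Ch^4\|S\|^{k+1}.$$
The function
$$\operatorname{tr}(HASA^T)=s_1\cdots s_k\sum_l\operatorname{dist}\big(A\xi_l,\operatorname{span}(\xi_1,\dots,\xi_k)\big)^2$$
is a nonnegative polynomial in $\xi$. Since $A$ is not scalar and $k<d$, we can choose $\xi$ with $A\xi_1,\xi_1,\dots,\xi_k$ linearly independent. So this polynomial is not zero, and its Gaussian integral is positive. This contradicts (4.5). ∎

### 4.3. Uniform Error Bounds

Error bounds obtained from Itô–Taylor expansions do not depend on the smallest eigenvalue of $\Sigma$. Requiring this uniformity also forces the barrier, for any $k$.

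**Theorem 4.3.** *Let $d\ge2$, take the drift (4.3), and fix $x$. No positive $k$-step estimate satisfies $\mathbb E_xe=o(h^2)$ uniformly over constant matrices $0\prec\Sigma\preceq I$.*

*Proof.* Take $\Sigma=\operatorname{diag}(\tau h^2,1,\dots,1)$. By (3.2), the coordinates of $r_1,\dots,r_k$ are independent centered Gaussians. Only the laws of the $r^1_l$ depend on $\tau$. They have variance $2h^3/\lambda$, where $\lambda=(\tau+1/12)^{-1}$. Integrating out the other coordinates gives
$$h^{-2}\,\mathbb E_xG^{1,1}=\lambda^{k/2}\Psi_h(\lambda),\qquad \Psi_h(\lambda)=\int_{\mathbb R^k}\psi_h(u)e^{-\lambda|u|^2/4}du,\qquad\psi_h\ge0.$$
A uniform bound would give $\lambda^{k/2}\Psi_h(\lambda)=1/\lambda-1/12+o(1)$ uniformly for $4\le\lambda<12$. Since $\Psi_h$ is nonincreasing, $\Psi_h(12)\to0$. The Cauchy–Schwarz inequality then gives $\Psi_h(8)^2\le\Psi_h(4)\Psi_h(12)\to0$. But $\Psi_h(8)\to8^{-k/2}/24$. ∎

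## 5. Higher Order Methods

By Section 4, a positive estimate of higher order must be nonsmooth and must use at least $d$ increments. Both constructions below start from an indefinite smooth estimate and make it positive with very little change in its mean.

### 5.1. General Method for Estimating Diffusion

Choose constants $c_l$ and $b_{ml}$ so that, for polynomials $P$,
$$\sum_{l=0}^kc_lP(l)=\frac1k\int_0^kP\qquad(\deg P\le k),$$
$$\sum_{1\le m\le l\le k}b_{ml}\int_{I_m}P(s,l)\,ds=\frac1k\sum_{l=1}^k\iint_{\mathcal R_{ll}}P\qquad(\deg P\le k-1).$$
Define
$$G^0=\frac1{2kh}\sum_{l=1}^k\Delta_l\Delta_l^T-\sum_{m\le l}b_{ml}\operatorname{sym}(\Delta_m\mu_l^T).\tag{5.1}$$
For $k=2$, the $c_l$ are Simpson's weights and $(b_{11},b_{12},b_{22})=\frac1{12}(5,-1,2)$.

**Proposition 5.1.** *These constants exist, and (5.1) has order $k+1$.*

*Proof.* The $c_l$ are the Newton–Cotes weights. For the $b_{ml}$, suppose $\deg P\le k-1$ and $\int_{I_m}P(s,l)\,ds=0$ for all $m\le l$. Then $P(\cdot,k)$ has $k$ zeros, so it vanishes. Dividing by $t-k$ and inducting on $k$ shows that $P=0$. These $k(k+1)/2$ functionals thus form a basis of the dual space, and the $b_{ml}$ exist.

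By (3.1), $\mathbb E_xe$ is the error of the first quadrature on $\bar\Sigma_h$, plus $h$ times the symmetrized error of the second on $K_h$. Both contributions are $O(h^{k+1})$. ∎

### 5.2. The Shortest Possible Window

The leading term of (5.1) is $ZZ^T/(2k)$, so positivity fails mainly when $Z$ is close to rank deficient. We add a multiple of the identity that is positive there, and that oscillates fast enough to have negligible mean.

Let $k\ge d$. Let $Z'$ be the first $d$ columns of $Z$, with eigenvalues $\lambda_1,\dots,\lambda_d$. Put $\delta=h^{1/4}$, $\eta=h^{1/(16d)}$, and
$$\psi(Z)=\operatorname{Re}\Big[1-\prod_{j=1}^d\big(1-e^{i\operatorname{Re}\lambda_j/\eta}\big)\Big],\qquad\tilde G=G^0+\delta\,\psi(Z)I.$$
Set $G=\tilde G$ if $\tilde G\succeq0$, and $G=0$ otherwise.

**Theorem 5.2.** *For $k\ge d$, this positive estimate has order $k+1$. Consequently, for $d\ge2$, a positive $k$-step estimate of order greater than two exists if and only if $k\ge d$.*

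*Proof.* We show that $\mathbb E_x(G-G^0)=O(h^n)$ for every $n$.

First, $\psi=\operatorname{Re}\sum_{j=1}^d(-1)^{j+1}\chi_j$, where $\chi_j$ is the $j$th elementary symmetric function of the $d$ exponentials. It is continuous and bounded by $2^d$. Adding $tV$ to $Z$, with $V=[I\ \ 0]$, adds $t$ to every eigenvalue. Hence
$$\int\chi_j(z)\,q_h(z-tV)\,dz=e^{ijt/\eta}\,\mathbb E_x\chi_j(Z).$$
Differentiating $m$ times at $t=0$ gives $|\mathbb E_x\chi_j|\le2^d\eta^m\|\partial_V^mq_h\|_{L^1}$. By Lemma 3.2, $\mathbb E_x\psi=O(h^n)$ for every $n$.

Next let $R=h^{-1/(32d)}$. We claim that $\tilde G\succeq0$ whenever $\|Z\|\le R$ and $h$ is small. On this event the second sum in (5.1) is $O(\sqrt h\,R)=o(\delta)$. Let $s$ be the smallest singular value of $Z'$.

- If $s^2\ge2k(2^d+2)\delta$, then $|\psi|\le2^d+1$ gives $ZZ^T/(2k)+\delta\psi I\succeq\delta I$.
- Otherwise $|\det Z'|\le C\delta^{1/2}R^{d-1}$, so some eigenvalue satisfies $|\lambda_j|\le C\delta^{1/(2d)}R=Ch^{3/(32d)}=o(\eta)$. One factor of the product in $\psi$ is then $o(1)$, and the others are bounded by two. So $\psi\ge1/2$, and $ZZ^T/(2k)+\delta\psi I\succeq\delta I/2$.

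This proves the claim. All moments of $Z$ and $\tilde G$ are bounded, so
$$\mathbb E_x\|G-\tilde G\|\le\mathbb E_x\big[\|\tilde G\|\,1_{\|Z\|>R}\big]=O(h^n)$$
for every $n$. The theorem now follows from Proposition 5.1 and Theorem 4.2. ∎

### 5.3. Reweighted Forward Differences

The preceding construction serves to locate the threshold, and it still needs the drift. A longer window permits a method that uses only the increments. We begin with a quadratic estimate $\frac12ZQZ^T$, where $Q$ is a symmetric $k\times k$ matrix. In this subsection, $c$ and $C$ depend only on the integer $p\ge2$.

**Lemma 5.3.** *For $k\ge C$, there is a matrix $Q$ with*
$$\operatorname{tr}Q=1,\qquad|Q_{ll}|\le C/k,\qquad|Q_{ml}|\le C/k^2\quad(m\ne l),$$
*such that $\frac12ZQZ^T$ is an explicit estimate of order $p$ in every dimension.*

*Proof.* For polynomials in one and two variables, write $\bar P_l=\int_{I_l}P(t/k)\,dt$ and $\bar P_{ml}=\iint_{\mathcal R_{ml}}P(s/k,t/k)\,ds\,dt$. By (3.1), order $p$ follows from
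$$\sum_lQ_{ll}\bar P_l=P(0)\quad(\deg P\le p-1),\qquad\sum_{m\le l}Q_{ml}\bar P_{ml}=0\quad(\deg P\le p-2).\tag{5.2}$$
As $k\to\infty$, the bilinear forms $k^{-1}\sum_l\bar P_l\bar F_l$ and $k^{-2}\sum_{m<l}\bar P_{ml}\bar F_{ml}$ converge to the $L^2$ inner products on $[0,1]$ and on $\{0\le s\le t\le1\}$. They are therefore uniformly positive definite on these finite dimensional spaces for $k\ge C$.

Represent the functional $P\mapsto P(0)$ by a polynomial $\alpha$ in the first form, and put $Q_{ll}=\bar\alpha_l/k$. The functional $P\mapsto-\sum_lQ_{ll}\bar P_{ll}$ is then bounded uniformly in $k$. Represent it by a polynomial $\beta$ in the second form, and put $Q_{ml}=Q_{lm}=\bar\beta_{ml}/k^2$ for $m<l$. Then (5.2) holds, and the coefficients of $\alpha$ and $\beta$ are bounded by $C$. ∎

The case $P(t)=t$ of (5.2) forces $Q$ to have a negative diagonal entry. However, whether $ZQZ^T$ is positive depends only on the row space of $Z$. For Brownian increments, the law of that row space is the same for every $\Sigma\succ0$. We can therefore discard the bad windows and reweight the others without knowing $\Sigma$. The weights are chosen to preserve moments, as in survey calibration [5].

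Let $\mathcal S=\{U\in\mathbb R^{d\times k}:UU^T=I\}$, with its invariant probability measure $\nu$, and let $U(Z)=(ZZ^T)^{-1/2}Z$. The density $\phi$ is invariant under right multiplication by $O(k)$. Hence
$$\text{under }\phi,\quad U(Z)\text{ has law }\nu\text{ and is independent of }ZZ^T.\tag{5.3}$$
Let $\Omega$ be the set of $U$ for which $UQU^T$ is not positive definite. Let $\mathcal K$ be the orthogonal projection in $L^2(\nu)$ onto the polynomials of degree at most $6p$. Define $w$, $\omega$ and the estimate by
$$w=1+\mathcal K(1_\Omega w),\qquad\omega=w\,1_{\mathcal S\setminus\Omega},\qquad G=\tfrac12\,\omega(U(Z))\,ZQZ^T,\tag{5.4}$$
with $G=0$ if $Z$ has rank less than $d$. The first equation is a finite linear system. It involves neither the data nor $h$.

**Theorem 5.4.** *For every integer $p\ge2$ there is a constant $C_p$ such that, for all $d\ge1$ and $k\ge C_pd$, the estimate (5.4) is well defined, positive, explicit, drift-free and of order $p$. Its error bound is uniform for $x$ in compact sets.*

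*Proof.* We first bound $\nu(\Omega)$. Lemma 5.3 gives $\|Q\|\le C/k$ and $\|Q\|_F^2\le C/k$. For a standard normal $g\in\mathbb R^k$, the Hanson–Wright inequality [18] states that
$$\mathbb P(|g^TQg-\operatorname{tr}Q|\ge t)\le2\exp\big(-c\min(t^2/\|Q\|_F^2,\ t/\|Q\|)\big).$$
The unit sphere of $\mathbb R^d$ has a $1/4$-net of at most $9^d$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net. For a standard Gaussian $d\times k$ matrix $\zeta$, it follows that
$$\nu(\Omega)\le\mathbb P(\|\zeta Q\zeta^T-I\|\ge1)\le2\cdot9^de^{-ck}.$$

The rank $m$ of $\mathcal K$ is at most $(dk+1)^{6p}$. The group $O(k)$ acts transitively on $\mathcal S$ and preserves the range of $\mathcal K$. So the integral kernel of $\mathcal K$ equals $m$ on the diagonal, and by Cauchy–Schwarz it is bounded by $m$ everywhere. For $C_p$ large and $k\ge C_pd$, the map $w\mapsto\mathcal K(1_\Omega w)$ therefore has norm at most
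$$m\,\nu(\Omega)\le e^{-ck/2}\le\tfrac12$$
on bounded functions. Thus $w$ exists uniquely, and $\|w-1\|_\infty\le2e^{-ck/2}\le1$. In particular,
$$0\le\omega\le2,\qquad\|\omega-1\|_{L^2(\nu)}^2\le3e^{-ck/2}.\tag{5.5}$$
Since $\omega$ vanishes on $\Omega$, the estimate is positive.

The function $w$ lies in the range of $\mathcal K$, so $\mathcal K\omega=w-\mathcal K(1_\Omega w)=1$. Hence $\omega-1$ is orthogonal to all polynomials in $U$ of degree at most $6p$. Writing $Z=(ZZ^T)^{1/2}U$ and using (5.3), we obtain
$$\int\big(\omega(U(z))-1\big)P(z)\,\phi(z)\,dz=0\qquad(\deg P\le6p).$$
Now apply Lemma 3.2 with $n=2p$. For $j<2p$, the entries of $zQz^T\pi_j(z)$ have degree at most $3(2p-1)+2<6p$. Every term of the expansion therefore integrates to zero, and
$$\mathbb E_x\big[(\omega-1)ZQZ^T\big]=O(h^p).$$
Lemma 5.3 completes the proof. ∎

### 5.4. Variance

Suppose now that $X$ is stationary with invariant measure $\rho$. Let $e_n$ be the error of (5.4) on the window starting at $t_n$. For a continuous, compactly supported weight or dictionary function $\theta$, the error entering the regression is
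$$err=\frac1N\sum_{n=0}^{N-1}\theta(X_{t_n})\,e_n^{i,j}.$$
Put $V=\Sigma^{i,i}\Sigma^{j,j}+(\Sigma^{i,j})^2$. This is the leading conditional variance of the Kramers–Moyal estimate [19].

**Theorem 5.5.** *For an elliptic SDE, $err=err'+err''$, where $|err'|$ has a deterministic bound of order $h^p$, $\mathbb E\,err''=0$, and*
$$\lim_{h\to0,\ N\to\infty}N\operatorname{Var}(err'')=\big(1+O(1/k)\big)\int\theta^2V\,d\rho.$$
*The constant in $O(1/k)$ depends only on $p$.*

Thus neither positivity nor high order requires the growth in variance found in [6].

*Proof.* Obtain $err'$ by replacing $e_n$ with its conditional mean given the path up to $t_n$. Theorem 5.4 bounds it. The terms of $err''$ are stationary, centered, and uncorrelated at lags of $k$ or more. So $N\operatorname{Var}(err'')=\sum_{|n|<k}(1-|n|/N)\gamma_n$, where $\gamma_n$ is their autocovariance.

The estimate is a fixed function of $Z$ with quadratic growth, and $\theta$ and $\Sigma$ are bounded and continuous. Lemma 3.2, applied to $2k$ increments, therefore gives $\gamma_n\to\int\theta(x)^2\gamma_n^x\,d\rho(x)$. Here $\gamma_n^x$ is the autocovariance of $G^{i,j}$ along an independent sequence $Z_l\sim\mathcal N(0,2\Sigma(x))$. It remains to compute the long-run variance $\sum_n\gamma_n^x$.

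The variables $\frac12Z_l^iZ_l^j$ and $\frac12(Z_m^iZ_l^j+Z_l^iZ_m^j)$, $m<l$, are mutually uncorrelated. Their variances are $V$ and $2V$. The long-run variance of $\frac12(ZQZ^T)^{i,j}$ is thus
$$V\Big[(\operatorname{tr}Q)^2+2\sum_{n=1}^{k-1}\Big(\sum_lQ_{l,l+n}\Big)^2\Big]=V\big(1+O(1/k)\big).$$

Next, $|(ZQZ^T)^{i,j}|^2\le\|Q\|^2(ZZ^T)^{i,i}(ZZ^T)^{j,j}$. By (5.3) and (5.5), the correction $(\omega-1)(ZQZ^T)^{i,j}$ has second moment at most $Ce^{-ck/2}V$. Its long-run variance is at most $2k$ times this. Since the square root of the long-run variance is a seminorm, $\sum_n\gamma_n^x=V(1+O(1/k))$. ∎

**Remark.** These results are asymptotic in $h$ for fixed $k$. The bias constants depend on $k$, and by Theorem 4.3 they cannot stay bounded as $\Sigma$ degenerates when $d\ge2$ and $p>2$. We have not optimized $C_p$ or tested (5.4) numerically.

## 6. Example

Consider
$$dX^1=X^2\,dt,\qquad dX^2=\sqrt2\,dW,\qquad X_0^2=y.$$
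Here $\Sigma^{1,1}=0$, so $\mathbb E G^{1,1}$ is pure bias. Since $K^{1,1}(s,t)=y^2+2s$, formulas (3.1) and (3.2) give it exactly.

| Estimate | $G$ | Positive | $\mathbb E G^{1,1}$ |
|---|---|---|---|
| Kramers–Moyal | $\Delta_1\Delta_1^T/(2h)$ | yes | $y^2h/2+h^2/3$ |
| Drift subtracted | $(\Delta_1-h\mu_0)(\Delta_1-h\mu_0)^T/(2h)$ | yes | $h^2/3$ |
| Trapezoidal | $r_1r_1^T/(2h)$ | yes | $h^2/12$ |
| Second order forward | $[4\Delta_1\Delta_1^T-(\Delta_1+\Delta_2)(\Delta_1+\Delta_2)^T]/(4h)$ | no | $-2h^2/3$ |
| General method, $k\ge2$ | (5.1) | no | $0$ |

This example also shows what happens if one squares the residual of a better multistep method. Every linear multistep residual can be written as
$$R=\sum_{l=1}^kw_lr_l+h\sum_{l=0}^ka_l\mu_l,$$
and consistency of $G=RR^T/(2h)$ requires $\sum w_l^2=1$. By (3.2), the $r_l^1$ are independent of each other and of the samples of $X^2$. Hence
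$$\mathbb EG^{1,1}=\frac{h^2}{12}+\frac{hy^2}2\Big(\sum_{l=0}^ka_l\Big)^2+h^2\sum_{m=1}^k\Big(\sum_{l\ge m}a_l\Big)^2.$$
The bound (4.1) is attained for all $y$ only if every $a_l$ vanishes, that is, only by combinations of trapezoidal residuals. Simpson's rule, which has order four for the drift, gives $h^2/9$.

## 7. Conclusion

The trapezoidal estimate of [19] has the highest order available to a smooth positive estimate in two or more dimensions. Among such estimates of order two, it also reports the least spurious diffusion in noise-free directions. Nonsmooth positive estimates can pass this barrier exactly when the window contains at least $d$ increments. For each fixed order $p>2$, a window proportional to $d$ is both necessary and sufficient, whether or not the drift is known. We have not determined the largest order attainable by a positive estimate for a given $k\ge d$, beyond showing that it is at least $k+1$.

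## Appendix A. Derivation of the Density Expansion

*Proof of Lemma 3.2.* For $\epsilon\in[0,1]$, let
$$dY_t=\epsilon\,\mu(x+\epsilon Y_t)\,dt+\sigma(x+\epsilon Y_t)\,dW_t,\qquad Y_0=0,\qquad0\le t\le k.$$
Let $F^\epsilon$ be the matrix with columns $Y_l-Y_{l-1}$. By Brownian scaling, $F^{\sqrt h}$ has the law of $Z$, and $F^0$ has density $\phi$.

We use the following standard facts from [10, Chapter 2] and [20]. All bounds are uniform in $\epsilon$ and locally uniform in $x$.

1. The map $\epsilon\mapsto F^\epsilon$ is smooth, and each of its derivatives is bounded in every Malliavin–Sobolev norm.
2. If $\mathcal J_t$ is the Jacobian of the flow of $Y$, then $\Xi=\sup_{t\le k}\max(\|\mathcal J_t\|,\|\mathcal J_t^{-1}\|)$ has bounded moments. The Malliavin derivative is $D_sY_t=\mathcal J_t\mathcal J_s^{-1}\sigma(x+\epsilon Y_s)$ for $s\le t$.
3. Suppose $F$ and $H$ are bounded in every Malliavin–Sobolev norm, and the inverse Malliavin matrix of $F$ has bounded moments. Then $|\mathbb E[H\,\partial^\alpha f(F)]|\le C_\alpha\|f\|_\infty$ for smooth bounded $f$ with bounded derivatives.

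To check nondegeneracy, take $\lambda_1,\dots,\lambda_k\in\mathbb R^d$ and put $\eta_m=\sum_{l\ge m}\mathcal J_l^T\lambda_l$. Then $\lambda_l=\mathcal J_l^{-T}(\eta_l-\eta_{l+1})$, and ellipticity gives
$$\Big\|D\sum_l\lambda_l\cdot Y_l\Big\|^2=\sum_m\int_{I_m}|\sigma^T\mathcal J_s^{-T}\eta_m|^2ds\ge c\,\Xi^{-2}\sum_m|\eta_m|^2\ge\frac c4\,\Xi^{-4}\sum_l|\lambda_l|^2.$$
Since $F^\epsilon$ is a fixed invertible linear image of $(Y_1,\dots,Y_k)$, fact 3 applies to it. Applying that fact to $H$ times powers of $F^\epsilon$ shows that $\zeta\mapsto\mathbb E[He^{i\zeta\cdot F^\epsilon}]$ is bounded in the Schwartz space.

By the chain rule, $\partial_\epsilon^j\,\mathbb Ee^{i\zeta\cdot F^\epsilon}$ is a finite linear combination of terms
$$(i\zeta)^\alpha\,\mathbb E\big[He^{i\zeta\cdot F^\epsilon}\big].$$
Here $H$ is a product of $r=|\alpha|\le j$ coordinates of $\partial_\epsilon^{m_1}F^\epsilon,\dots,\partial_\epsilon^{m_r}F^\epsilon$, with $m_1+\dots+m_r=j$. These terms are bounded in the Schwartz space. Taylor's formula in $\epsilon$ and Fourier inversion therefore give an expansion of $q_h$ whose remainder is $O(\epsilon^n)$ in every Schwartz seminorm. This proves all the stated bounds.

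It remains to identify the coefficients. Differentiating the equation for $Y$ shows inductively that $\partial_\epsilon^mY_t|_{\epsilon=0}$ is a sum of multiple Wiener integrals of order at most $m+1$. At $\epsilon=0$, the product $H$ thus has order at most $j+r\le2j$. The variable $F^0$ is linear in $W$, so $\mathbb E[H\mid F^0]=P(F^0)$ for a polynomial $P$ of degree at most $2j$. The corresponding term of the density is $(-\partial)^\alpha(P\phi)$. This is $\phi$ times a polynomial of degree at most $3j$. ∎
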